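# Existence and Nonexistence of Complete Closed-Form Guidance Laws for Bounded Thrust Powered Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a closed-form feedback law can land from all the states from which a bounded-thrust lander can be landed. The lander is a point mass in uniform gravity, and the terminal conditions are exact. A closed form may use finitely many arithmetic operations, branches, polynomial roots, exponentials, logarithms, and one-variable indefinite integrals.

Two obstructions are proved for landers whose thrust limit exceeds their weight. First, under exact mass depletion, every closed-form state feedback fails on a nonempty open set of landable states, and no closed-form landing test exists. This holds in two and three dimensions, for a fixed final time or for a free final time with limited propellant, and it involves no cost function. Second, the same conclusions hold for a constant acceleration bound and a fixed final time when the ground constraint is imposed in three dimensions.

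Conversely, for a fixed final time, a closed-form test and a law that lands from every interior landable state are constructed in two cases. One is a positive polynomial acceleration bound without the ground constraint. The other is a constant bound exceeding gravity, with the ground constraint, in a vertical plane. These laws may be discontinuous. For a constant bound without the ground constraint, the steering is generically obtained from a quartic equation.

## I. Introduction

A planetary lander must decide on board whether its target can still be reached and how to steer toward it. Guidance laws given by explicit formulas have been valued for this purpose since the first lunar landings. They need no initial guess, and their running time is known in advance.

Without a thrust limit, the situation is well understood. The Apollo law [1] and E-guidance [2] prescribe polynomial thrust accelerations, and the latter minimizes the control effort [3]. An explicit bound on the flight time keeps its trajectory above the ground [4]. An analytical solution with pyramidal path constraints was recently derived in [5].

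With a thrust limit, the extremals are described by Lawden's primer vector [6], and their structure under path constraints was analyzed in [7]. The boundary conditions are met numerically, by root finding [8, 9] or by convex programming [10]. Closed-form solutions are known for restricted controls, such as two constant inputs [11].

Nataf and Shaferman [12] treat the thrust limit and the ground together by making two simplifications. They replace the mass-dependent acceleration bound by a polynomial in time, and they give the vertical channel priority over the horizontal one. Their collision-avoidance condition is explicit, but their steering still requires an iterative solution of nonlinear equations.

These works leave a basic question open: are such simplifications necessary, or has the right formula not yet been found? The absence of closed-form solutions is often remarked upon, but we know of no proof that none exists. The closest rigorous result we know is the non-integrability of the minimum-time Kepler problem [13]. That approach does not apply here, because extremals in uniform gravity can be integrated in elementary functions. Moreover, ruling out a formula for an optimal law would not rule out a suboptimal formula that always lands.

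This paper answers the question for the models in Table 1. Mass depletion rules out a complete closed-form law even when the ground plays no role. The ground rules it out in three dimensions even when the mass is constant. With both simplifications of [12], a complete closed-form law exists for the simplified problem.

**Table 1. Existence of a closed-form landing test and a complete closed-form feedback law. The thrust limit exceeds the weight.**

| Model | No ground, 2D or 3D | Ground, 2D | Ground, 3D |
|---|---|---|---|
| Constant acceleration bound, fixed time | Yes (Theorem 3) | Yes (Theorem 4) | No (Theorem 2) |
| Exact mass depletion, fixed or free time | No (Theorem 1) | No (Theorem 1) | No (Theorem 1) |

The key idea is to count logarithms. The saturated-arc integrals in Appendix A of [12] all contain the same logarithm, and a single logarithm can be eliminated. Mass depletion adds a second one, and so does a turning arc along the ground. We show that no nonzero Liouvillian function then vanishes on the corresponding part of the boundary of the landable set.

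The nonexistence proof builds on the differential-algebraic methods of Rosenlicht [14] and Ax [15]. A related phenomenon is the failure of quantifier elimination for the real exponential field [16]. Removing one transcendental term by differentiation is a known device [17, 18], and the primer inequality used below is standard duality.

The models are introduced in Sec. II, and the problem is formulated in Sec. III. The two obstructions are derived in Sec. IV, followed by the closed-form laws in Sec. V. Section VI gives the quartic implementation, Sec. VII examines performance, and Sec. VIII concludes. The algebraic derivations appear in the Appendices.

## II. Models Derivation

The origin is at the landing site, and the unit vector $e_z$ points upward. The subscript $h$ denotes the horizontal part of a vector. The motion takes place in space or in a vertical plane, with

$$\dot r=V,\qquad \dot V=u-ge_z,\qquad x=(r,V). \tag{1}$$

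Time $t$ is measured from the current instant, and $\tau$ is the time-to-go. A *landing* is an admissible trajectory that ends at $x=0$. The *ground constraint*, when imposed, is $r_z\ge0$ throughout the flight. As in [7], contact is permitted.

Three propulsion models are considered.

**Model M (mass depletion).** With exhaust speed $c$ and dry mass $m_d>0$,

$$u=T/m,\qquad \dot m=-\|T\|/c,\qquad \|T\|\le T_{\max},\qquad m\ge m_d. \tag{2}$$

Let $\beta=T_{\max}/c$, and assume $m_d<m<T_{\max}/g$. In the fixed-time version, the auxiliary state is $\sigma=(\tau,m)$, with $0<\beta\tau<m-m_d$. In the free-time version, it is $\sigma=m$, and $\tau$ denotes the remaining burn time $(m-m_d)/\beta$.

**Model A (constant bound).** Here $\|u\|\le a$ with $a>g$, the final time is fixed, and $\sigma=\tau$.

**Model P (polynomial bound).** Here $\|u\|\le b(\tau-t)$, where the polynomial $b$ is positive on $[0,\tau_{\max}]$. The final time is fixed, and $\sigma=\tau\le\tau_{\max}$. Any dimension and $g=0$ are allowed.

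In the three models, every admissible control satisfies $\|u(t)\|\le a(t)$ on $[0,\tau]$, where, respectively,

$$a(t)=\frac{T_{\max}}{m-\beta t},\qquad a(t)=a,\qquad a(t)=b(\tau-t). \tag{3}$$

The full state is $\xi=(\sigma,x)$. The set of states from which a landing exists is denoted by $\mathcal L$.

## III. Problem Formulation and Coordinate Change

### A. Problem Formulation

A meromorphic germ in the variables $\xi$ is *Liouvillian* if it belongs to the last field of a finite chain of fields of germs

$$\mathbb C(\xi)=E_0\subset E_1\subset\dots\subset E_N,\qquad E_j=E_{j-1}(\theta_j).$$

At each step, either $\theta_j$ is algebraic over $E_{j-1}$, or $d\theta_j$ has coefficients in $E_{j-1}$, or $d\theta_j/\theta_j$ does. The last two kinds of steps are called *primitive* and *exponential*. Each $E_j$ is closed under partial differentiation.

A real function is *closed-form* if it is a finite composition of functions of two kinds:

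1. semialgebraic functions of any number of variables, possibly discontinuous;
2. functions of one variable that are analytic, with Liouvillian germs, outside a finite set.

**Remark 1.** The first kind includes arithmetic, branching, radicals, and real roots of polynomials. The second includes $\exp$, $\ln$, $\sin$, $\arctan$, and elliptic integrals of fixed modulus. A fixed number of Newton steps on elementary equations is therefore closed-form. So is the exact solution of a conic or polynomial program of fixed size, with semialgebraic cones and tie-breaking and with closed-form data. An iteration of unbounded length is not covered.

A *landing test* is a function equal to $1$ in the interior of $\mathcal L$ and to $0$ outside $\mathcal L$. A *guidance law* is a state feedback $u=k(\xi)$. It *succeeds* from $\xi$ if some Carathéodory solution of the closed loop from $\xi$ is a landing, and it *fails* otherwise. It is *complete* if it succeeds from every interior point of $\mathcal L$.

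### B. Coordinate Change

The condition $x(\tau)=0$ is equivalent to

$$\int_0^\tau u\,dt=Z_0:=g\tau e_z-V,\qquad \int_0^\tau t\,u\,dt=Z_1:=r+\tfrac12g\tau^2e_z. \tag{4}$$

We call $Z=(Z_0,Z_1)$ the zero-effort vector. For $\pi=(P,D)$ and a nonnegative measure $\mu$, define the primer

$$p(t)=P+Dt+e_z\int_{[0,t]}(t-s)\,d\mu(s), \tag{5}$$

and let

$$\langle\pi,x\rangle=D\cdot r-P\cdot V,\qquad f=\langle\pi,x\rangle-\int_0^\tau\big(a\|p\|-gp_z\big)dt. \tag{6}$$

Along a landing at time $\tau$, we have $r_z(s)=\int_s^\tau(t-s)(u_z-g)\,dt$. Combining this with Eq. (4) yields

$$f=-\int_0^\tau\big(a\|p\|-p\cdot u\big)dt-\int r_z\,d\mu. \tag{7}$$

Thus $f\le0$, provided that $\mu=0$ or the ground constraint holds. The primer is *tight* if $f=0$. In that case, wherever $p\ne0$, every landing control equals the *extremal*

$$u^*=a\,p/\|p\|. \tag{8}$$

The state obtained by substituting $u^*$ into Eq. (4) is denoted by $x^*(\sigma,\pi)$.

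Two kinds of primers are used. *Affine primers* have $\mu=0$. To define the *ground primers* of Model A, let

$$a_h=\sqrt{a^2-g^2},\qquad l(t)=P_z+D_zt,\qquad \psi(t)=g\|p_h(t)\|/a_h.$$

Since $\psi$ is convex, $J=\{t\in[0,\tau]:l\ge\psi\}$ is an interval. If $J\neq\emptyset$, let $t_1=\max J$. Set $p_z=l$ up to $t_1$ and $p_z=\psi$ afterward. Equivalently,

$$p_z(t)=l(t)+\max\Big\{0,\ \min_{t\le s\le\tau}\big(\psi(s)-l(s)\big)\Big\}. \tag{9}$$

This primer depends continuously on $(\tau,\pi)$ and has the form of Eq. (5), with $\mu$ supported in $[t_1,\tau]$.

For $p\ne0$, the inequality $u_z^*\ge g$ is equivalent to $p_z\ge\psi$. Hence, if $p_h\not\equiv0$, the altitude of the extremal is concave before $J$, convex on $J$, and zero after $t_1$. On the last arc, $u^*=(a_hp_h/\|p_h\|,\,g)$.

## IV. Derivation of the Obstructions

### A. Non-Liouvillian Hypersurfaces

An analytic hypersurface is called *non-Liouvillian* if, at each of its points, every nonzero Liouvillian germ has order zero along it. That is, no such germ vanishes identically or has a pole along the hypersurface. The following criterion is proved in Appendix A.

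**Lemma 1.** *Let $U$ be a connected open set of directions $\pi$ in $\mathbb R^n$. Let $B,w_1,w_2:U\to\mathbb R^n$ and $R_1,R_2:U\to(0,\infty)$ be analytic and algebraic in the ratios $\pi_i/\pi_j$. Suppose that*

$$x^*=B+w_1\ln R_1+w_2\ln R_2 \tag{10}$$

*embeds $U$ as a hypersurface $S$ with conormal $\pi$. Define $W=\ell_1w_1+\ell_2w_2$ on $U\times\mathbb R^2$. Suppose that, for every $(c_1,c_2)\in\mathbb C^2\setminus\{0\}$, each of the forms*

$$c_1\,d\ell_1+c_2\,d\ell_2,\qquad c_1\frac{dR_1}{R_1}+c_2\frac{dR_2}{R_2} \tag{11}$$

*is nonzero on $\ker dW$ at some point where this kernel is one-dimensional. Then $S$ is non-Liouvillian.*

The next lemma shows that a closed-form function can neither branch nor become singular all along such a hypersurface.

**Lemma 2.** *Let $\Sigma$ be non-Liouvillian, and let $k$ be closed-form. Every nonempty open piece of $\Sigma$ contains a point with a full neighborhood on which $k$ is analytic and Liouvillian.*

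*Proof.* We use induction on the composition. Suppose that the vector $v$ of quantities already computed is analytic and Liouvillian near a point of the piece. Let $\varphi$ be the next operation.

Suppose that $\varphi$ is semialgebraic. By cell decomposition [19], its domain is a finite union of semialgebraic analytic cells. On each cell, $\varphi$ is analytic and satisfies a polynomial equation $Q(v,\varphi)=0$ with $Q(v,\cdot)\ne0$. The cells are described by the signs of finitely many polynomials. Composed with $v$, each of these is either identically zero or nonzero at generic points of $\Sigma$. Thus $v$ maps a full neighborhood of a generic point into one cell. There, $\varphi(v)$ is analytic and algebraic over $\mathbb C(v)$.

Now let $\varphi$ be of the second kind, with argument $v_1$. If $v_1$ is constant on $\Sigma$, then it is constant on a full neighborhood, and so is $\varphi(v_1)$. Otherwise, move to a point of $\Sigma$ where $v_1$ avoids the exceptional set of $\varphi$. Composing a chain for $\varphi$ with $v_1$ extends the chain for $v$. ∎

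### B. Boundary of the Landable Set

For Model M, and for spatial Model A with the ground constraint, we construct a hypersurface $\Sigma$ in the state space with three properties:

1. Near $\Sigma$, the set $\mathcal L$ consists of $\Sigma$ and one of its sides.
2. From each state of $\Sigma$, the only landing control is an extremal. Its primer is affine near $t=0$, with $P$ and $D$ independent.
3. The hypersurface $\Sigma$ and its slices at fixed $\sigma$ are non-Liouvillian.

Fix any value of $\sigma$, and work in a small neighborhood of it.

**Choice of primers.** In Model M, use the affine primers in a small neighborhood $U$ of

$$P=e_z,\qquad D=\varepsilon(e_x-e_z).$$

For small $\varepsilon>0$, we have $p_z>0$ on $[0,2\tau]$, and $\|p\|$ is decreasing there. Moreover,

$$u_z^*>g\ \text{ on }[0,\tau],\qquad \int_0^\tau(a-u_z^*)\,dt<g\tau. \tag{12}$$

These extremals use full thrust and remain above the ground.

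In Model A, use the ground primers with $\pi$ in a small neighborhood $U$ of

$$P=e_y+\frac{g}{a_h}\sqrt{1+\tau^2/4}\;e_z,\qquad D=e_x.$$

Here $J=[0,t_1]$, with a transversal crossing at $t_1$ near $\tau/2$. These extremals are admissible, start at positive altitude, and have a control that is continuous at $t_1$.

In both cases, let $\Sigma$ consist of the states $(\sigma,x^*(\sigma,\pi))$ with $\pi\in U$.

**Properties 1 and 2 for fixed time.** For a variation $\delta\pi$, differentiation of Eqs. (4) and (8) gives

$$\langle\pi,\delta x^*\rangle=0,\qquad \langle\delta\pi,\delta x^*\rangle\ge\int_0^{t_1}a\,\frac{\|\delta p_\perp\|^2}{\|p\|}\,dt. \tag{13}$$

Here $\delta p_\perp$ is the part of $\delta p$ normal to $p$, and $t_1=\tau$ in Model M. In Model A, the ground arc adds a nonnegative term to the second expression. The motion of $t_1$ adds nothing, because $u^*$ is continuous.

The integral vanishes only if $p\wedge\delta p\equiv0$ on $[0,t_1]$. Since $P$ and $D$ are independent, comparing coefficients shows that $\delta\pi$ is then parallel to $\pi$. Thus, for small $U$, each slice is an embedded hypersurface with conormal $\pi$.

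Now multiply $T_{\max}$ or $a$ by a factor $\vartheta$ near $1$, keeping $\tau$ fixed. Let $x^*_\vartheta$ be the corresponding extremal state. Both $a(t)$ and $a_h$ have positive derivatives in $\vartheta$, so $\langle\pi,\partial_\vartheta x^*_\vartheta\rangle>0$. Hence $(\sigma,\pi,\vartheta)$ are local coordinates on the state space.

A state with $\vartheta\le1$ is landed by its own extremal. A state with $\vartheta$ slightly above $1$ has $f>0$ and cannot be landed. At $\vartheta=1$, the primer is tight, which determines the control.

**Properties 1 and 2 for free time.** It remains to exclude landings at other times $t_f$ in Model M. Since $m(t)\ge\max\{m-\beta t,m_d\}$, the rocket equation gives

$$\int_0^t\|u\|\,ds\le\int_0^{\min(t,\tau)}a\,ds. \tag{14}$$

The vertical velocity balance gives $gt_f\le V_z+\int_0^\tau a\,dt$. By Eq. (12), it follows that $t_f<2\tau$ for all states near $\Sigma$. Because $\|p\|$ is decreasing, integration by parts and Eq. (14) yield

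$$\langle\pi,x\rangle=\int_0^{t_f}(p\cdot u-gp_z)\,dt\le\int_0^{\min(t_f,\tau)}a\|p\|\,dt-g\int_0^{t_f}p_z\,dt.$$

Since $a>g$ and $p_z>0$, the right side has its unique maximum at $t_f=\tau$. Therefore $f\le0$ is still necessary, and $f=0$ forces $t_f=\tau$. The fixed-time argument now applies.

**Property 3.** Appendix B verifies the remaining hypotheses of Lemma 1 for each slice. Suppose that a nonzero Liouvillian germ had nonzero order along $\Sigma$. After inversion if necessary, it vanishes on $\Sigma$. Its chain involves finitely many germs and identities. For generic $\sigma$, these restrict to the slice, and the nonzero germs remain nonzero. This gives a nonzero Liouvillian germ in $x$ that vanishes on a slice of $\Sigma$, a contradiction.

### C. Nonexistence Theorems

**Theorem 1.** *Consider Model M in two or three dimensions, with fixed or free final time, and with or without the ground constraint. No landing test is closed-form, even for a single value of $\sigma$. Every closed-form guidance law fails on a nonempty open set of landable states.*

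**Theorem 2.** *The same conclusions hold for Model A in three dimensions with the ground constraint.*

*Proof of both theorems.* By Property 1, a test jumps at every point of $\Sigma$ and of its slices. By Property 3 and Lemma 2, it is not closed-form.

Suppose that a closed-form law $k$ succeeds from a dense subset of the landable states near some point of $\Sigma$. By Lemma 2, we may assume that $k$ is analytic and Liouvillian on a neighborhood of that point. The closed-loop vector field is then locally Lipschitz.

Trajectories from the dense subset obey the thrust limit and stay in $\mathcal L$. By continuous dependence and Property 1, so do the trajectories from $\Sigma$, for a short time. Each such short arc can be continued to a landing. By Property 2, it is an arc of the extremal.

In particular, $k\neq0$ near $\Sigma$. Let $e=k/\|k\|$, and let $\dot e,\ddot e$ be its derivatives along the closed-loop field. These are Liouvillian functions of $\xi$. On $\Sigma$, they equal $p/\|p\|$ and its time derivatives at $t=0$. Also $\dot e\ne0$, because $P$ and $D$ are independent.

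Write $p=\rho e$ with $\rho(0)=1$. The scalar product of $\ddot p=0$ with $\dot e$ gives $2\dot\rho\|\dot e\|^2+\dot e\cdot\ddot e=0$ at $t=0$. Hence the Liouvillian functions

$$\hat P=e,\qquad \hat D=\dot e-\frac{\dot e\cdot\ddot e}{2\|\dot e\|^2}\,e \tag{15}$$

recover the primer on $\Sigma$.

The map $x^*$ is elementary in $(\sigma,\pi)$, as Appendix B shows. Thus $x-x^*(\sigma,\hat P(\xi),\hat D(\xi))$ is Liouvillian and vanishes on $\Sigma$. By Property 3, it vanishes identically. A full neighborhood then lies in the hypersurface $\Sigma$, which is impossible.

Consequently, every neighborhood of every point of $\Sigma$ contains a nonempty open set of landable states from which $k$ fails. ∎

**Remark 2.** An optimal law must at least land. Hence, under these models and exact terminal conditions, no closed-form law is optimal at all landable states, whatever the cost.

**Remark 3.** Theorem 1 remains true with a lower thrust limit $T_{\min}<T_{\max}$, and with pointing and glide-slope cones of positive half-angle about the vertical. For small $\varepsilon$ and $\vartheta$ near $1$, the extremals used in the proof satisfy these constraints.

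## V. Closed-Form Guidance Law Derivation

### A. Elimination of One Logarithm

With only one logarithm, the inequalities $f<0$ reduce to finitely many.

**Lemma 3.** *Let $\mathcal P_\xi$ be a semialgebraic family of nonempty compact sets. Let $f=A-\kappa\ln R$ be continuous on each $\mathcal P_\xi$, where $A$, $\kappa$, and $R>0$ are semialgebraic in $(\xi,\pi)$. There are finitely many semialgebraic candidates $\pi_j(\xi)\in\mathcal P_\xi$ such that*

$$\max_{\pi\in\mathcal P_\xi}f(\xi,\pi)\ge0\iff\max_jf(\xi,\pi_j(\xi))\ge0. \tag{16}$$

*Proof.* We use induction on the largest dimension of $\mathcal P_\xi$. Let $O_\xi$ consist of the points near which $\mathcal P_\xi$ is a $C^1$ manifold, the functions $A,\kappa,R$ are $C^1$, and the sign of $\kappa$ is constant (possibly zero). The complements of these sets form a semialgebraic family of compact sets of smaller dimension [19]. Include their candidates, using a default point whenever a set is empty.

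On $O_\xi$, put $G=f/|\kappa|$ where $\kappa\ne0$, and $G=f$ elsewhere. Since $d\ln R=dR/R$, the critical sets of $G$ form a semialgebraic family. Their components are connected by piecewise $C^1$ arcs, so $G$ is constant on each component. A cylindrical decomposition supplies finitely many semialgebraic sample points that meet every component. Include these as well.

If $\{f\ge0\}$ meets the complement of $O_\xi$, the induction applies. Otherwise it is a compact subset of $O_\xi$. If it is nonempty, $G$ attains a nonnegative maximum over $O_\xi$, necessarily at a critical point. The sample point of that component has $f\ge0$. ∎

### B. Polynomial Bound

In Model P without the ground constraint, the landable vectors $Z$ form a compact convex set with support function $\int_0^\tau a\|P+Dt\|\,dt$. A state is therefore interior exactly when $f<0$ for all affine primers with $\|\pi\|=1$.

Let $Q=p(\tau)$. For independent $P$ and $D$, the usual reduction formulas express this integral as an algebraic term plus an algebraic multiple of

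$$\int_0^\tau\frac{dt}{\|p\|}=\frac{\ln R}{\|D\|},\qquad R=\frac{\|P\|+\|Q\|+\|Q-P\|}{\|P\|+\|Q\|-\|Q-P\|}. \tag{17}$$

For dependent $P$ and $D$, the integral is semialgebraic. Lemma 3 therefore gives a closed-form test. At a boundary state, it also gives a tight candidate.

Let $k_0$ be any locally Lipschitz closed-form feedback within the bound. One choice is the saturated version of $-6r/\tau^2-4V/\tau+ge_z$. On $\mathcal L$, define

$$k(\xi)=\begin{cases}k_0(\xi),&\text{if } f<0\text{ at all candidates},\\[3pt] a(0)\displaystyle\lim_{t\downarrow0}\frac{p(t)}{\|p(t)\|},&\text{otherwise, with }p\text{ the first tight candidate.}\end{cases} \tag{18}$$

Outside $\mathcal L$, any closed-form extension may be used.

**Theorem 3.** *Model P without the ground constraint has a closed-form landing test. The closed-form law in Eq. (18) succeeds from every landable state.*

*Proof.* Follow $k_0$ while the state is interior. If it remains interior for all $\tau>0$, then $x\to0$, because the landable set shrinks to the origin.

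Otherwise the state reaches the boundary. There, Eq. (7) shows that the landing control is unique. Along this control, the shifted primer stays tight, so the state stays on the boundary. By uniqueness, every later tight candidate prescribes the same control. This landing is therefore a closed-loop solution. ∎

**Remark 4.** Theorem 3 applies to the hierarchical problem of [12] with exact terminal conditions. The unbounded minimum-effort vertical channel has altitude

$$(1-s)^2\big[r_z(1+2s)+V_z\tau s\big],\qquad s=t/\tau.$$

For $r_z\ge0$, this is nonnegative exactly when $3r_z+V_z\tau\ge0$, as in [4]. The horizontal channel is Model P, with the polynomial bound $T_{\max}h_{\max}$ of [12], assumed positive. Equation (18) thus lands, without iteration, whenever that horizontal problem is feasible and the vertical condition holds. It does not in general minimize the effort, and its command may jump at the boundary.

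### C. Ground-Collision Avoidance in a Vertical Plane

For planar motion with a constant bound, vertical priority is unnecessary.

**Theorem 4.** *Planar Model A with the ground constraint has a closed-form landing test. It also has a closed-form law that succeeds from every landable state of positive altitude.*

*Proof.* Let $\mathcal P_\tau$ be the compact set of unit vectors $\pi$ with $J\ne\emptyset$, and use their ground primers. We first show that $f\le0$ on $\mathcal P_\tau$ is sufficient for a landing. Suppose that $x$ satisfies these inequalities. The choice $P=0$, $D=-e_z$ gives $r_z\ge0$.

Take any $\pi$ with $p_h\not\equiv0$. Let $\pi_\lambda$ be obtained by adding $\lambda\ge0$ to $D_z$, and let $\lambda_0$ be the least such value with $J\ne\emptyset$. For $\lambda\ge\lambda_0$, let $x_\lambda$ be the extremal state and $z_\lambda$ its altitude.

The function $z_\lambda$ is continuous. It is positive for large $\lambda$, because $u^*\to ae_z$ almost everywhere. If $\lambda_0>0$, then $l\le\psi$ throughout $[0,\tau]$ at $\lambda_0$, so $z_{\lambda_0}\le0$. Hence some $\lambda\ge\lambda_0$ satisfies $z_\lambda\ge0$ and $\lambda z_\lambda=0$.

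For this $\lambda$, the altitude of the extremal is nonnegative on $J$ by convexity, and before $J$ by concavity. Thus $x_\lambda$ is landable, and its primer is tight. It follows that

$$\langle\pi,x\rangle=\langle\pi_\lambda,x\rangle-\lambda r_z\le\langle\pi_\lambda,x_\lambda\rangle=\langle\pi,x_\lambda\rangle.$$

Such directions $\pi$ are dense, and the landable set at fixed $\tau$ is compact and convex. Therefore $x$ is landable. By compactness and continuity, the interior is given by $f<0$ on $\mathcal P_\tau$.

The arc $[0,t_1]$ contributes one logarithm to $f$. The remaining arc contributes $a_h\int_{t_1}^\tau|p_h|\,dt$, which is semialgebraic because $p_h$ is scalar. Lemma 3 supplies the test and the candidates.

Use Eq. (18) while $r_z>0$. If the state stays interior, it lands as before. Consider a tight primer at a boundary state with $r_z>0$. Since $\psi$ is piecewise linear, $\mu$ has an atom at $t_1$ whenever $t_1<\tau$. By Eq. (7), every landing then has $r_z(t_1)=0$, so $t_1>0$. Every landing also uses $u^*$ on $[0,t_1]$. As in Theorem 3, the law follows this forced control until the ground is reached, necessarily with $V_z=0$.

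Finally, consider a landable state with $r_z=V_z=0$. For any affine $p_h$, apply Eq. (7) to the primer $(p_h,\psi)$. This gives

$$D_hr_h-P_hV_h\le a_h\int_0^\tau|p_h|\,dt.$$

The horizontal state is thus landable with the bound $a_h$. Set $u_z=g$, and use the one-dimensional law of Theorem 3. ∎

## VI. Implementation

The formulas produced by Lemma 3 can be long. For Model A without the ground constraint, the candidates can be written explicitly. Let

$$Y=\frac{Z_1}{a\tau^2},\qquad X=\frac{Z_0}{a\tau}-Y,\qquad \kappa=\frac{\|P\wedge Q\|^2}{2\|Q-P\|^3}.$$

For independent $P$ and $Q$, integration gives

$$F:=\frac{f}{a\tau}=P\cdot X+Q\cdot Y-\frac{\|P\|+\|Q\|}{4}\left[1+\frac{(\|Q\|-\|P\|)^2}{\|Q-P\|^2}\right]-\kappa\ln R. \tag{19}$$

**Proposition 1.** *In Model A without the ground constraint, a state is interior if and only if*

$$\|sX-(1-s)Y\|<\tfrac12\big[s^2+(1-s)^2\big]\quad\text{for all }s\in[0,1], \tag{20}$$

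*and $F<0$ at every independent pair $(P,Q)$ satisfying*

$$\begin{aligned}&P\wedge X+Q\wedge Y=0,\\ &\|P\|=(2P-Q)\cdot X+Q\cdot Y,\\ &\|Q\|=(2Q-P)\cdot Y+P\cdot X.\end{aligned} \tag{21}$$

*At a boundary state satisfying Eq. (20), every tight primer solves Eq. (21).*

*Proof.* Equation (20) states that $F<0$ for $P=se$ and $Q=-(1-s)e$, with any unit vector $e$. Up to scale, the other dependent pairs are positive combinations of $(e,0)$ and $(0,e)$, on which $F$ is additive. Thus Eq. (20) covers all dependent pairs.

Suppose that Eq. (20) holds and $F\ge0$ somewhere. On the unit sphere, $\{F\ge0\}$ is then a compact subset of the independent pairs. The scale-invariant function $F/\kappa$ attains its maximum there. At a maximizer, the derivative of $F$ vanishes along every variation that preserves $\kappa$.

Rotations preserve both $\kappa$ and $\int\|p\|$, which gives the first equation. In normalized time $s=t/\tau$, take $\delta p=p+(s-1)p'$, so that $\delta P=2P-Q$ and $\delta Q=Q$. Then $\delta(P\wedge Q)=3P\wedge Q$ and $\delta(Q-P)=2(Q-P)$, so $\delta\kappa=0$. Moreover,

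$$\delta\int_0^1\|p\|\,ds=\big[(s-1)\|p\|\big]_0^1=\|P\|.$$

This gives the second equation, and time reversal gives the third. At a boundary state, the tight primers are exactly the maximizers. ∎

The computation proceeds as follows.

1. Check Eq. (20). After squaring, this is the positivity of a quartic on $[0,1]$. At a landable state, equality at some $s$ gives a tight primer, with $e$ along $sX-(1-s)Y$.
2. If $X$ and $Y$ are dependent, stop. Projecting a primer onto their common line cannot decrease $F$.
3. Otherwise, the first line of Eq. (21) gives $P=\alpha_1X+\alpha_2Y$ and $Q=\alpha_2X+\alpha_3Y$. The other two lines, squared, are conics in $[\alpha_1:\alpha_2:\alpha_3]$.
4. Intersect the conics. Unless they share a component, there are at most four points, obtained from a quartic. In the exceptional case, take one point from each connected piece of the solution set, as in Lemma 3.
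5. Keep the independent real pairs that satisfy the unsquared equations. Evaluate Eq. (19) at these pairs, and apply Eq. (18).

## VII. Performance Analysis

The results of this section are analytical. No simulations were performed.

### A. Sample Evaluation

Let $X=(q,\,3q-1)$ and $Y=(3q-1,\,q)$. The pair $P=(1,0)$, $Q=(0,1)$ solves Eq. (21) for every $q$, with

$$F=2q-\tfrac12-\tfrac{\sqrt2}{4}\ln(1+\sqrt2).$$

This vanishes at $q^*\approx0.4058$, so no landing exists for $q>q^*$. At $q^*$, direct integration confirms that the extremal, which turns through $90^\circ$, lands. At the same state, E-guidance initially demands $a\|4X-2Y\|\approx1.19a$.

### B. Size of the Loss Under Mass Depletion

Theorem 1 gives no lower bound on the size of the lost set. For a given initial mass and flight time, and without the ground constraint, it can be confined to an arbitrarily thin layer.

Let $\mathcal K$ be the convex set of vectors $Z$ generated by controls with $\|u\|\le T_{\max}/(m-\beta t)$. It contains the zero-effort vector of every landable state. With $\gamma=\beta\tau/m$, define

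$$a_N(t)=\frac{T_{\max}}m\sum_{j=0}^N\Big(\frac{\beta t}m\Big)^j\ \ge\ \big(1-\gamma^{N+1}\big)\frac{T_{\max}}{m-\beta t}. \tag{22}$$

Apply Theorem 3 with this bound, choosing $k_0$ of magnitude $a_N$. Then $\|u\|=a_N$ throughout the flight.

Comparing coefficients gives $\dot a_N\le a_N^2/c$. The actual thrust $m(t)a_N(t)$ therefore starts at $T_{\max}$ and never increases. Thus the law is admissible in Model M, and it lands from all of $(1-\gamma^{N+1})\mathcal K$.

For the vehicle and flight time of [12], $\gamma\approx0.353$. The factor exceeds $0.956$ for $N=2$ and $0.984$ for $N=3$.

## VIII. Conclusions

The existence of complete closed-form guidance laws was settled for the point-mass models of Table 1. Under exact mass depletion, every closed-form state feedback loses an open set of landable states, regardless of its design or cost function. For a constant acceleration bound and a fixed final time, the ground constraint has the same effect in three dimensions, but not in a vertical plane.

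The polynomial bound and the vertical priority of [12] each remove one of these obstructions. Together, they leave a single logarithm, and the simplified problem can be guided without iteration. The nonexistence results concern exact completeness by state feedback. They do not limit the accuracy of approximations, and they do not cover laws with memory or iterations of unbounded length.

## Appendix A: Proof of Lemma 1

The following fact is used twice. Let $\mathcal F$ be a finitely generated field of transcendence degree one over $G\supset\mathbb C$. Let $\delta$ be a nonzero derivation of $\mathcal F$ that vanishes on $G$. Then, for $c_i\in\mathbb C$,

$$\delta v=\sum_ic_i\frac{\delta v_i}{v_i}\quad\Longrightarrow\quad\text{both sides are zero}. \tag{A1}$$

Indeed, the hypothesis is equivalent to the identity $dv=\sum c_i\,dv_i/v_i$ of differentials of $\mathcal F/G$. The right side has at most simple poles, whereas a nonzero $dv$ has a multiple pole.

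**Step 1: Functions on $S$.** Let $K$ be generated over $\mathbb C$ by the ratios of $\pi$ and the components of $B,w_i,R_i$. We use the Kolchin–Ostrowski theorem [20]. It states that, in an extension with no new constants, primitives over a differential field of characteristic zero are algebraically dependent only if a nontrivial constant linear combination of them lies in that field.

If $\sum c_i\ln R_i\in K$, then Eq. (A1), applied to each coordinate derivation, gives $\sum c_i\,dR_i/R_i=0$. The hypothesis excludes this for $c\ne0$. Thus $\ell_i=\ln R_i$ are algebraically independent over $K$, and $F=K(\ell_1,\ell_2)$ has transcendence degree $n+1$.

Treat $\ell_1,\ell_2$ as independent variables in $x=B+W$, and let $\omega$ be either form in Eq. (11). By hypothesis, $dW_1\wedge\dots\wedge dW_n\wedge\omega\ne0$. Replacing $\ell$ by $N\ell$ and letting $N\to\infty$ shows that

$$dx_1\wedge\dots\wedge dx_n\wedge\omega\ne0.$$

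Hence the $x_i$ are algebraically independent on $S$, and $F$ has transcendence degree one over $\mathbb C(x)$. Moreover, let $\delta$ be a nonzero derivation from $F$ to an extension field, vanishing on $\mathbb C(x)$. Then

$$\sum c_i\,\delta\ell_i\ne0,\qquad \sum c_i\,\delta R_i/R_i\ne0\qquad\text{for all }c\ne0. \tag{A2}$$

The vectors $w_1,w_2$ are independent over $K$. Otherwise, $\ker dW$ would everywhere contain a nonzero vector with $\delta\pi=0$, on which the second form vanishes. Therefore $F=K(x)$.

**Step 2: A Liouvillian relation determines the conormal.** Call a field of ambient germs *regular* if all its nonzero elements have order zero along $S$. Restriction maps a regular field $E$ isomorphically onto a field $E|_S$ of germs on $S$. By Step 1, $\mathbb C(x)$ is regular. Algebraic extensions of regular fields are regular, because the order is a valuation.

A germ on $S$ that is algebraic over $E|_S$ is, at a generic nearby point, the restriction of an ambient germ algebraic over $E$. This follows from the implicit function theorem, applied to its minimal polynomial. We move the base point and enlarge $E$ in this way when needed.

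Suppose that the lemma is false. Some chain then has a last regular field $E$, followed by $E(\theta)$. The element $\theta$ is transcendental over $E$, and it is primitive or exponential. It has no pole along $S$, and in the exponential case it has no zero there. Otherwise $d\theta$ or $d\theta/\theta$, respectively, would have a pole.

Since $E(\theta)$ is not regular, some nonzero polynomial in $\theta$ over $E$ vanishes on $S$. Thus $\theta|_S$ is algebraic over $E|_S$. After enlarging $E$, it is the restriction of some $\tilde\theta\in E$. According to the case, put

$$\chi=d\tilde\theta-d\theta\qquad\text{or}\qquad\chi=d\tilde\theta/\tilde\theta-d\theta/\theta.$$

This form has coefficients in $E$, and it is nonzero because $\theta\notin E$. Its pullback to $S$ vanishes. By regularity, its coefficient vector on $S$ is a nonzero multiple of $\pi$.

The ratios of $\pi$ therefore lie in $E|_S$. After another algebraic enlargement, $F\subset E|_S$. From now on, identify $F$ with its preimage in $E$.

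**Step 3: An identity off $S$.** The closed ambient forms $\eta_i=d\ell_i-dR_i/R_i$ have coefficients in $E$ and pull back to zero on $S$. They are proportional at the points of $S$, and hence everywhere, by regularity.

If $\eta_2\ne0$, write $\eta_1=\varphi\eta_2$ with $\varphi\in E$. Closedness gives $d\varphi\wedge\eta_2=0$. Thus $d\varphi$ is a multiple of $\eta_2$, and $\varphi$ is constant on $S$. By regularity, $\varphi$ is constant. Whether or not $\eta_2$ vanishes, there is therefore $c\in\mathbb C^2\setminus\{0\}$ such that

$$\sum_ic_i\left(\partial_j\ell_i-\frac{\partial_jR_i}{R_i}\right)=0,\qquad \partial_j=\frac{\partial}{\partial x_j},\quad j=1,\dots,n. \tag{A3}$$

**Step 4: Descent along the chain.** This step follows Rosenlicht's argument [14]. The field $F$ is not algebraic over $\mathbb C(x)$. In the chain for $E$, let $G(\zeta)$ be the first field over which $F$ is algebraic, and let $G$ be its predecessor. Then $\zeta$ is transcendental over $G$.

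Define a derivation by $\delta G=0$, with $\delta\zeta=1$ for a primitive step and $\delta\zeta=\zeta$ for an exponential step. It extends uniquely to the finite extension $\mathcal F=G(\zeta)F$. It is nonzero on $F$, because $F$ is not algebraic over $G$.

Each commutator $[\delta,\partial_j]$ vanishes on $G$ and on $\zeta$, and hence on $\mathcal F$. Applying $\delta$ to Eq. (A3) therefore shows that

$$C=\sum_ic_i\big(\delta\ell_i-\delta R_i/R_i\big)$$

has zero partial derivatives, so $C\in\mathbb C$.

For a primitive step, $C=\delta(C\zeta)$, and Eq. (A1) gives $\sum c_i\,\delta R_i/R_i=0$. For an exponential step, $C=C\,\delta\zeta/\zeta$, and Eq. (A1) gives $\sum c_i\,\delta\ell_i=0$. Both contradict Eq. (A2). ∎

## Appendix B: Verification of the Two-Logarithm Conditions

The conditions on the forms in Eq. (11) are unchanged by invertible affine changes of $x$ and by analytic changes of coordinates on $U$. A prime denotes the derivative along $\ker dW$.

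### B.1 Mass Depletion

Let $y=m/\beta-t$, which ranges over an interval $[y_1,y_0]$ with $0<y_1<y_0$. Up to scale, the primer is

$$p=ye+k(e\cos\phi+n\sin\phi),\qquad \rho=\|p\|=\sqrt{y^2+2ky\cos\phi+k^2},$$

where $e,n$ are orthonormal, $k>0$, and $0<\phi<\pi$. Define

$$\ln R_1=\int_{y_1}^{y_0}\frac{dy}\rho=\Big[\ln(y+k\cos\phi+\rho)\Big]_{y_1}^{y_0},$$

$$\ln R_2=\int_{y_1}^{y_0}\frac{k\,dy}{y\rho}=\Big[\ln\frac{y}{k+y\cos\phi+\rho}\Big]_{y_1}^{y_0}.$$

Since $a=c/y$, the state is an invertible affine function of

$$\int_{y_1}^{y_0}\frac{p\,dy}{y\rho}=e\ln R_1+(e\cos\phi+n\sin\phi)\ln R_2,$$

$$\int_{y_1}^{y_0}\frac{p\,dy}{\rho}=e\,[\rho]_{y_1}^{y_0}+nk\sin\phi\,\ln R_1.$$

Thus

$$W=\Big((\ell_1+\ell_2\cos\phi)\,e+\ell_2\sin\phi\;n,\ \ k\ell_1\sin\phi\;n\Big).$$

Take $\ell_1>\ell_2>0$. On $\ker dW$, the second component fixes $n$ and $k\ell_1\sin\phi$. The first then fixes $e$, $\ell_2\sin\phi$, and $\ell_1+\ell_2\cos\phi$. The kernel is therefore one-dimensional, with

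$$\phi'=1,\quad \ell_1'=\frac{\ell_2}{\sin\phi},\quad \ell_2'=-\ell_2\cot\phi,\quad \frac{k'}k=-\cot\phi-\frac{\ell_2}{\ell_1\sin\phi}.$$

The first form takes the value $\ell_2(c_1-c_2\cos\phi)/\sin\phi$, which is not identically zero.

The value of the second form is affine in $\ell_2/\ell_1$. Rescaling the integration variable gives $k\partial_k\ln R_1=-[y/\rho]_{y_1}^{y_0}$ and $k\partial_k\ln R_2=-[k/\rho]_{y_1}^{y_0}$. The coefficient of $\ell_2/\ell_1$ is therefore

$$\frac1{\sin\phi}\left[\frac{c_1y_0+c_2k}{\rho(y_0)}-\frac{c_1y_1+c_2k}{\rho(y_1)}\right].$$

As functions of $k$, the two terms branch at the distinct points $-y_0\exp(\pm i\phi)$ and $-y_1\exp(\pm i\phi)$. They cannot cancel unless $c_1=c_2=0$.

### B.2 Ground Arc

Write an affine primer, up to scale, as $(t-t_0)e+n$, with $\|e\|=1$ and $0\ne n\perp e$. Direct integration gives

$$\int\Big(\frac p{\|p\|},\frac{t\,p}{\|p\|}\Big)dt=\text{algebraic terms}+\Big(n,\ t_0n-\tfrac12\|n\|^2e\Big)\operatorname{arsinh}\frac{t-t_0}{\|n\|}. \tag{B1}$$

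Apply this to $p$ on $[0,t_1]$ and to $p_h$ on $[t_1,\tau]$. Since $t_1$ is a simple root of a polynomial of degree at most two, we obtain Eq. (10).

Use coordinates $(s,y,z,\nu,\theta)$ on $U$, defined by

$$P+Dt=(t-s)(e_\theta+\nu e_z)+y\,e_\theta^\perp+z\,e_z.$$

Here $e_\theta=(\cos\theta,\sin\theta,0)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta,0)$. For $p_h$, the data in Eq. (B1) are $e=e_\theta$, $t_0=s$, and $n=ye_\theta^\perp$. For $p$, to first order in $\nu$, they are

$$e=e_\theta+\nu e_z,\qquad t_0=s-\nu z,\qquad n=-\nu z\,e_\theta+y\,e_\theta^\perp+z\,e_z.$$

Work at points with $\nu=\theta=0$ and $\ell_1,\ell_2>0$. Put

$$\lambda_1=a\ell_1,\quad\lambda_2=a_h\ell_2,\quad\Lambda=\lambda_1+\lambda_2,\quad \varrho^2=y^2+z^2,\quad N=\Lambda y^2+\lambda_1z^2.$$

Write $W=(W^{(0)},W^{(1)})$ in the coordinates $Z$. The six components of $dW^{(0)}$ and $dW^{(1)}-s\,dW^{(0)}$ are $d(\Lambda y)$, $d(\lambda_1z)$, $-dN/2$, and the three entries of

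$$\begin{bmatrix}0&-\lambda_1z&-\Lambda y\\ \Lambda y&-\lambda_1yz&-N/2\\ \lambda_1z&-\lambda_1(z^2+\varrho^2/2)&0\end{bmatrix}\begin{bmatrix}ds\\ d\nu\\ d\theta\end{bmatrix}.$$

The determinant of this matrix is

$$\tfrac12\lambda_1^2z^2N+\lambda_1\Lambda y^2\big(\lambda_2z^2+\tfrac12\Lambda\varrho^2\big)>0.$$

The kernel is therefore one-dimensional, with $s'=\nu'=\theta'=0$ and

$$yy'=\lambda_1,\quad zz'=-\Lambda,\quad \varrho\varrho'=-\lambda_2,\quad \lambda_1'=\frac{\lambda_1\Lambda}{z^2},\quad \frac{\lambda_2'}{\lambda_1'}=-1-\frac{z^2}{y^2}.$$

The last ratio is nonconstant, which verifies the condition on the first form.

At these points, $t_1-s=\sqrt{a_h^2z^2/g^2-y^2}$ does not depend on $s$, and

$$\ln R_1=\operatorname{arsinh}\frac{t_1-s}\varrho+\operatorname{arsinh}\frac s\varrho,\qquad \ln R_2=\operatorname{arsinh}\frac{\tau-s}y-\operatorname{arsinh}\frac{t_1-s}y.$$

Up to terms independent of $s$, the second form takes the value

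$$c_1\frac{\lambda_2}{\varrho^2}\,\frac{s}{\sqrt{s^2+\varrho^2}}-c_2\frac{\lambda_1}{y^2}\,\frac{\tau-s}{\sqrt{(\tau-s)^2+y^2}}.$$

The two terms branch at the distinct points $s=\pm i\varrho$ and $s=\tau\pm iy$. The expression is constant in $s$ only if $c_1=c_2=0$. This verifies the condition on the second form.
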